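# Strong Consistency of the Combinatorial Laplacian for the Binary Hypergraph Stochastic Block Model: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Main Results
3. Eigenvalue Separation
4. Strong Consistency
5. Necessity of the Degree Condition
6. Conclusion

## 1 Introduction

Suppose the vertices of a random hypergraph form two hidden communities, and we see only how many hyperedges each pair of vertices shares. A natural algorithm builds the combinatorial Laplacian from these counts and splits the vertices by the signs of its second eigenvector. The main theorem of Li's thesis [Li24, Section 2 and Lemma 4.1] asserts that this recovers both communities exactly, everywhere above the min-bisection threshold.

**That theorem is true for graphs, but it is false as stated for every hyperedge size $m\ge3$.** A condition on the minimum degree is missing. We give a short proof of the full conclusion under this condition, which is automatic for graphs. We also prove that the algorithm fails when the inequality in the condition is reversed. So our proof covers all parameters for which the theorem is true, except possibly those on one boundary curve, which we do not decide.

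The short proof occupies Sections 3 and 4. Apart from basic linear algebra, it quotes only the matrix Chernoff inequality.

### 1.1 Graphs and Hypergraphs

**Definition 1.1.** *(Hypergraph and its matrices)* An $m$-uniform hypergraph $H$ on $[n]$ is a set of $m$-subsets of $[n]$, called hyperedges. Let $\deg(i)$ count the hyperedges containing $i$. The adjacency matrix $A$ has zero diagonal, and for $i\ne j$ the entry $A_{ij}$ counts the hyperedges containing both $i$ and $j$. We put

$$d_i=\sum_jA_{ij}=(m-1)\deg(i),\qquad D=\operatorname{diag}(d_1,\dots,d_n),\qquad L=D-A.$$

The combinatorial Laplacian $L$ satisfies $L\mathbf 1=0$. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$.

### 1.2 Stochastic Block Model and HSBM

Fix an integer $m\ge2$ and constants $a>b>0$, called $a_m,b_m$ in [Li24]. Let $n$ be even and write $\ell=\log n$.

**Definition 1.2.** *(Binary $m$-uniform HSBM)* Let $\sigma\in\{\pm1\}^n$ be orthogonal to $\mathbf 1$. An $m$-set is *mixed* if it contains vertices of both labels. Each $m$-set $e$ is placed in $H$ independently, with probability $p_e=b\ell/\binom{n-1}{m-1}$ if $e$ is mixed and $p_e=a\ell/\binom{n-1}{m-1}$ otherwise.

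By symmetry we may regard $\sigma$ as fixed. For $i\neq j$, denote $\mathbb EA_{ij}$ by $p$ if $\sigma_i=\sigma_j$ and by $q$ otherwise. Then $q=(m-1)b\ell/(n-1)\le p=O(\ell/n)$. Define

$$A^*=\tfrac{p+q}2\mathbf 1\mathbf 1^\top+\tfrac{p-q}2\sigma\sigma^\top=\mathbb EA+p\,\mathrm{Id},\qquad W=A-A^*,\qquad \mu=nq=(1+o(1))(m-1)b\ell .$$

Since $D\sigma=\operatorname{diag}(\sigma)A\mathbf 1$, we have $(L-\mu)\sigma=\operatorname{diag}(\sigma)W\mathbf 1-W\sigma$. Hence every hypergraph satisfies

$$\|(L-\mu)\sigma\|\le2\|W\|\sqrt n. \tag{1}$$

### 1.3 Recent Works

For graphs, [Abb+20] proved exact recovery down to the sharp threshold from the second eigenvector of $A$, using the leave-one-out method (see also [ZB18]). [DLS21] did the same for the combinatorial and normalized Laplacians, and [Bha+24] adapted that analysis to semirandom models. For hypergraphs, the min-bisection threshold comes from [KBG18]. It is attained by spectral clustering with the adjacency matrix [GJ23] and with the normalized Laplacian [Wan23]. Our correction does not affect these results.

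The closest proofs are those of [DLS21], which [Li24] follows, and [GJ23]. They require the sharp estimate $\|W\|=O(\sqrt\ell)$, spectral estimates for $n$ leave-one-out matrices, and a weighted row-concentration inequality. We need none of these. The main change is that we do not delete or average the hyperedges at a vertex. We replace them so that the hypergraph again satisfies a fixed list of deterministic conditions. One lemma then serves for the original hypergraph and all $n$ modified ones. The rest is a count of hyperedges, and it needs only the easy bound $\|W\|=o(\ell)$.

Several ingredients are borrowed.

- The eigenvalue bounds in Lemma 3.2(i), the use of equation (6), and the degree condition for $m=2$ are from [DLS21]. Absorbing $\|u\|_\infty$ into the left side of (6) follows [Abb+20, DLS21].
- Leaving out all hyperedges through a vertex is from [GJ23], as is the Chernoff estimate behind (G3). That paper also reduces a norm bound to matrices with independent entries, after a symmetrization that we avoid.
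- Bounding a norm through a sum of independent rank-one matrices is standard [Rud99, Tro12]. Lemma 3.2(ii) is a case of the Davis–Kahan theorem [DK70].
- Counting the edges from a vertex into a small set that is independent of those edges appears in [MNS14] and, for spectral estimators, in [Zho26].
- Comparing only outcomes inside a good event is in the spirit of [War16]. We have not seen it used to choose leave-one-out eigenvectors.

The mechanism behind our counterexample, localization of Laplacian eigenvectors at vertices of low degree, is familiar for graphs; see for instance [KK15].

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_\infty=\max_i|x_i|$, and $A_{i\cdot}$ for row $i$ of $A$. We abbreviate $L-t\,\mathrm{Id}$ to $L-t$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants may depend on $m,a,b$, and $n$ is always assumed large.

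## 2 Main Results

> **Algorithm 1** Spectral clustering
>
> **Input:** the matrix $A$.
> 1. Form $L=D-A$.
> 2. Take a unit eigenvector $u_2$ of $L$ for $\lambda_2$.
> 3. Return $\operatorname{sgn}(u_2)$.

Two exponents govern this algorithm. The first is the min-bisection exponent

$$I=\max_{t\ge0}\frac1{2^{m-1}}\left[a\left(1-\mathrm e^{-(m-1)t}\right)+b\sum_{r=1}^{m-1}\binom{m-1}r\left(1-\mathrm e^{-(m-1-2r)t}\right)\right].\tag{2}$$

The second measures how unlikely it is that $d_i$ falls below $\mu$. Put

$$\gamma=b+\frac{a-b}{2^{m-1}},\qquad h(x)=\gamma-x-x\log\frac\gamma x,\qquad J=h(b).$$

On $(0,\gamma]$ the function $h$ decreases continuously and strictly from $h(0+)=\gamma$ to $0$.

**Theorem 2.1.** *Suppose $I>1$ and $J>1$. There is a constant $\eta>0$ such that w.h.p. $\lambda_2$ is simple and, for some $s\in\{\pm1\}$,*

$$\sqrt n\,s\,\sigma_i(u_2)_i\ge\eta\qquad\text{for all }i\in[n].$$

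*In particular, Algorithm 1 achieves exact recovery.*

**Theorem 2.2.** *Suppose $I>1$ and $J<1$. Then w.h.p. no eigenvector for $\lambda_2$ has sign vector $\pm\sigma$.*

In [Li24] the conclusion of Theorem 2.1 is claimed under $I>1$ alone. The next statement compares the hypotheses.

**Proposition 2.3.** *If $m=2$, then $J\ge I$. For every $m\ge3$ there are $a>b>0$ with $J<1<I$.*

For example, $m=3$, $a=15$, $b=3$ gives

$$I=\tfrac14\big(\sqrt{15}-\sqrt3\big)^2=1.145\ldots,\qquad J=3-3\log2=0.920\ldots$$

**Remark 2.4.** The eigenvalue separation in [Li24] rests on the claim $f(\xi^*)>0$, made in the proof of Lemma 3.3 there. In our notation $f(\xi^*)=J-1$. The last inequality of that proof is false: at $m=3$ and $x=5$ it reads $(\sqrt5-1)/2>\log2$.

Theorem 2.2 and Proposition 2.3 are proved in Section 5. They are not used in the proof of Theorem 2.1.

## 3 Eigenvalue Separation

We list four properties that separate $\lambda_2$ from the other eigenvalues, and then check that they hold w.h.p. The constants $K\ge1\ge\epsilon>0$ will be supplied by Lemmas 3.3 and 3.5.

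**Definition 3.1.** *(Good hypergraph)* An $m$-uniform hypergraph on $[n]$ is *good* if, for all $i,j$,

- **(G1)** $d_i\le K\ell$ and $A_{ij}\le2$;
- **(G2)** $\|W\|\le K\ell/\sqrt{\log\ell}$;
- **(G3)** $\sigma_i(A\sigma)_i\ge\epsilon\ell$;
- **(G4)** $d_i\ge\mu+3\epsilon\ell$.

Note that (G1) gives $\|A_{i\cdot}\|^2\le2K\ell$, and (G2) gives $\|W\|=o(\ell)$.

### 3.1 Bounds for $\lambda_2(L)$ and $\lambda_3(L)$

For a good hypergraph $H$, let $u=u(H)$ be an eigenvector for $\lambda_2$ with $u\perp\mathbf 1$, $\|u\|=\sqrt n$ and $\langle u,\sigma\rangle\ge0$. With this scaling $\|u\|_\infty\ge1$.

**Lemma 3.2.** *The following hold uniformly over all good hypergraphs.*

*(i) $\lambda_2\le\mu+\epsilon\ell$ and $\lambda_3\ge\mu+2\epsilon\ell$.*

*(ii) If $y\perp\mathbf 1$, $\|y\|=\sqrt n$, $\langle y,u\rangle\ge0$ and $t\le\mu+\epsilon\ell$, then $\|y-u\|\le\frac2{\epsilon\ell}\|(L-t)y\|$.*

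*(iii) $\|u-\sigma\|=o(\sqrt n)$, and $\lambda_2$ is simple.*

*Proof.* (i) Since $\sigma\perp\mathbf 1$, inequality (1) gives $\lambda_2\le\sigma^\top L\sigma/n\le\mu+2\|W\|$. If $x$ is a unit vector orthogonal to $\mathbf 1$ and $\sigma$, then $A^*x=0$, so

$$x^\top Lx=x^\top Dx-x^\top Wx\ge\mu+3\epsilon\ell-\|W\|.$$

By the min-max principle this also bounds $\lambda_3$ from below. Now use $\|W\|=o(\ell)$.

(ii) Write $y=\alpha u+z$ with $z\perp\mathbf 1,u$ and $0\le\alpha\le1$. Then

$$\|y-u\|^2=2n(1-\alpha)\le2n(1-\alpha^2)=2\|z\|^2 .$$

Expanding in eigenvectors gives $\|(L-t)y\|\ge(\lambda_3-t)\|z\|\ge\epsilon\ell\|z\|$.

(iii) The first claim follows from (1) and (ii) with $y=\sigma$, $t=\mu$. Thus $\langle u,\sigma\rangle=(1-o(1))n$, while $(\lambda_2-\mu)\langle u,\sigma\rangle=\langle u,(L-\mu)\sigma\rangle=o(\ell n)$. So $\lambda_2=\mu+o(\ell)$, and $0<\lambda_2<\lambda_3$. □

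### 3.2 Upper Bounds for the Degrees and for $\|A-A^*\|$

**Lemma 3.3.** *For all $a>b>0$ there is $K$ such that (G1) and (G2) hold w.h.p.*

We use the following form of Chernoff's inequality. Its case $N=1$ is the usual scalar bound.

**Lemma 3.4.** *(Chernoff; [Tro12, Theorem 1.1]) Let $X_k$ be finitely many independent positive semidefinite $N\times N$ random matrices with $\|X_k\|\le R$ and $\|\sum_k\mathbb EX_k\|\le\nu$. For every $x>0$,*

$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le N\,(3\nu/x)^{x/R}.$$

This is trivial for $x\le3\nu$. Otherwise it follows by taking $(1+\delta)\mu_{\max}=x$ in the cited theorem.

*Proof of Lemma 3.3.* Both $\deg(i)$ and $A_{ij}$ are sums of independent Bernoulli variables, with means at most $a\ell$ and $p$ respectively. Therefore

$$\mathbb P\big(\deg(i)\ge(9a+2)\ell\big)\le n^{-2},\qquad\mathbb P(A_{ij}\ge3)\le p^3=o(n^{-2}).$$

A union bound gives (G1) with the constant $K_0=(m-1)(9a+2)$.

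For (G2), list each $m$-set in increasing order as $e_1<\dots<e_m$. Then

$$A=\sum_{r\ne s}B^{rs},\qquad B^{rs}_{ij}=\#\{e\in H:e_r=i,\ e_s=j\}.$$

Fix $B=B^{rs}$. Each $m$-set affects only one entry of $B$, so the entries are independent. Their means and variances are at most $p$. Let $w_i^\top$ be row $i$ of $B-\mathbb EB$, and set

$$R=3K_0\ell,\qquad X_i=w_iw_i^\top\,1_{\{\|w_i\|^2\le R\}}.$$

The $X_i$ are independent, and $\mathbb EX_i\preceq\mathbb Ew_iw_i^\top\preceq p\,\mathrm{Id}$. Apply Lemma 3.4 with $\nu=np=O(\ell)$ and $x=2R\ell/\log\ell$:

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le n\left(\frac{O(\log\ell)}\ell\right)^{2\ell/\log\ell}\le n^{-1+o(1)}.$$

When (G1) holds with $K_0$, we have $\|w_i\|^2\le\|A_{i\cdot}\|^2+np^2\le R$ for all $i$, and so $\|\sum_iX_i\|=\|B-\mathbb EB\|^2$. Summing over $(r,s)$, we get w.h.p.

$$\|W\|\le m^2\sqrt x+p=O\big(\ell/\sqrt{\log\ell}\big).\qquad\square$$

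### 3.3 Lower Bounds for $\sigma_i(A\sigma)_i$ and the Degrees

**Lemma 3.5.** *If $I>1$ and $J>1$, there is $\epsilon>0$ such that (G3) and (G4) hold w.h.p.*

*Proof.* Fix $i$. For any real weights $c_e$, Markov's inequality and $1+y\le\mathrm e^y$ give

$$\mathbb P\Big(\sum_{e\in H,\ e\ni i}c_e\le x\Big)\le\exp\Big(x-\sum_{e\ni i}p_e\big(1-\mathrm e^{-c_e}\big)\Big),\tag{3}$$

where the last sum is over all $m$-sets containing $i$. Let $r(e)$ count the vertices of $e$ with label $-\sigma_i$. Among these $\binom{n-1}{m-1}$ sets, the proportion with $r(e)=r$ tends to $2^{1-m}\binom{m-1}r$.

Let $t$ attain the maximum in (2), and take $c_e=t(m-1-2r(e))$. The random sum in (3) is then $t\sigma_i(A\sigma)_i$, so

$$\mathbb P\big(\sigma_i(A\sigma)_i\le\epsilon\ell\big)\le n^{t\epsilon-I+o(1)}.$$

This is $o(1/n)$ for small $\epsilon$, which gives (G3).

Next, $\sum_{e\ni i}p_e=(\gamma+o(1))\ell$. For fixed $0<\beta<\gamma$, the choice $c_e=\log(\gamma/\beta)$ gives

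$$\mathbb P\big(\deg(i)\le\beta\ell\big)\le n^{-h(\beta)+o(1)}.\tag{4}$$

Since $h(b)>1$, some $\beta\in(b,\gamma)$ has $h(\beta)>1$. A union bound gives (G4) whenever $3\epsilon<\beta-b$. □

## 4 Strong Consistency

In this section $I>1$ and $J>1$, so $H$ is good w.h.p.

### 4.1 Sketch of Proof

The eigenvalue equation reads $(D-\lambda_2)u=Au$, and the diagonal of $D-\lambda_2$ is positive. By (G3), the vector $A\sigma$ has the right signs with room to spare. So it suffices to compare $Au$ with $A\sigma$.

**Lemma 4.1.** *For every fixed $\theta>0$, w.h.p. $H$ is good and*

$$\|A(u-\sigma)\|_\infty\le\theta\ell\,\|u\|_\infty.\tag{5}$$

Only $o(n)$ entries of $u$ are far from those of $\sigma$, and we want few hyperedges through a given vertex $i$ to meet them. This would be immediate if those entries were located without looking at the hyperedges through $i$. The next lemma lets us locate them from any good hypergraph that agrees with $H$ away from $i$. Write $H_{-i}$ for the set of hyperedges of $H$ that avoid $i$.

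**Lemma 4.2.** *If $H$ and $H'$ are good and $H_{-i}=H'_{-i}$, then $u=u(H)$ and $u'=u(H')$ satisfy*

$$\|u-u'\|\le(8mK/\epsilon)\,\|u\|_\infty.$$

### 4.2 Proof

*Proof of Lemma 4.2.* Let $L,L'$ be the two Laplacians and $\lambda_2=\lambda_2(L)$. By (G1), the hypergraphs differ in at most $2K\ell/(m-1)$ hyperedges. Each of these contributes to $m$ coordinates of $(L'-L)u$, and at most $2(m-1)\|u\|_\infty$ in absolute value to each. Hence

$$\|(L'-\lambda_2)u\|=\|(L'-L)u\|\le4mK\ell\,\|u\|_\infty.$$

Both $u$ and $u'$ are within $o(\sqrt n)$ of $\sigma$, so $\langle u,u'\rangle>0$. Apply Lemma 3.2(ii) to $H'$ with $y=u$ and $t=\lambda_2$. □

*Proof of Lemma 4.1.* Put $\delta=\theta/(2m+K)$, and fix an ordering of the good hypergraphs. For each $i$, let $H^{(i)}$ be the first good hypergraph whose hyperedges avoiding $i$ are exactly those of $H$. Set

$$u^{(i)}=u(H^{(i)}),\qquad T_i=\{j\ne i:|u^{(i)}_j-\sigma_j|>\delta\}.$$

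If there is no such hypergraph, set $T_i=\emptyset$. In either case $T_i$ is a function of $H_{-i}$, and $|T_i|=o(n)$ uniformly, by Lemma 3.2(iii).

Let $N_i$ count the hyperedges of $H$ that contain $i$ and meet $T_i$. We condition on $H_{-i}$ alone, and not on $H$ being good. Then $N_i$ is a sum of independent Bernoulli variables with mean at most $p|T_i|=o(\ell)$. By Lemma 3.4,

$$\mathbb P(N_i\ge\delta\ell)\le(o(1))^{\delta\ell}=o(1/n).$$

So w.h.p. $H$ is good and $N_i<\delta\ell$ for all $i$.

On this event every $H^{(i)}$ exists, because $H$ itself is a candidate. For $j\in T_i$ we bound $|u_j-\sigma_j|$ by $2\|u\|_\infty$, and we note that $\sum_{j\in T_i}A_{ij}\le(m-1)N_i$. For the other $j\ne i$ we bound $|u_j-\sigma_j|$ by $\delta+|u_j-u^{(i)}_j|$. Cauchy–Schwarz, (G1) and Lemma 4.2 now give

$$\begin{aligned}|A_{i\cdot}(u-\sigma)|&\le2(m-1)N_i\|u\|_\infty+\delta d_i+\|A_{i\cdot}\|\,\|u-u^{(i)}\|\\&\le\Big(2(m-1)\delta\ell+K\delta\ell+O(\sqrt\ell)\Big)\|u\|_\infty\le\theta\ell\,\|u\|_\infty.\qquad\square\end{aligned}$$

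*Proof of Theorem 2.1.* Work on the event of Lemma 4.1 with $\theta=\epsilon^2/(2K)\le\epsilon$. By Lemma 3.2, $\lambda_2$ is simple, so $u=\pm\sqrt n\,u_2$. For every $i$,

$$(d_i-\lambda_2)u_i=(A\sigma)_i+A_{i\cdot}(u-\sigma),\qquad 2\epsilon\ell\le d_i-\lambda_2\le K\ell.\tag{6}$$

Take $i$ with $|u_i|$ largest. Since $|(A\sigma)_i|\le d_i\le K\ell$, (5) and (6) give $2\epsilon\|u\|_\infty\le K+\epsilon\|u\|_\infty$. Thus $\|u\|_\infty\le K/\epsilon$.

Now let $i$ be arbitrary and multiply the equation in (6) by $\sigma_i$. By (G3) and (5),

$$(d_i-\lambda_2)\sigma_iu_i\ge\epsilon\ell-\theta\ell K/\epsilon=\epsilon\ell/2.$$

Hence $\sigma_iu_i\ge\eta:=\epsilon/(2K)$. □

## 5 Necessity of the Degree Condition

### 5.1 Failure When $J<1$

Assume $J<1<I$. From (2) we have $\gamma\ge I>1$, so $h(\beta_0)=1$ for some $\beta_0\in(0,b)$. Put

$$\kappa=(1-2^{1-m})(1-\mathrm e^{-1})\,b/\gamma,\qquad\rho=\kappa\beta_0/2,$$

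and fix $\beta_0<\alpha<\beta<b$ with $h(\beta)>\max\{1/2,\,1-\rho\}$. Call a vertex $v$ *low* if $\deg(v)\le\beta\ell$, and let $S$ be the set of low vertices.

We will show that the second eigenvector has almost all of its mass on $S$, whereas correct signs would force a constant fraction of the mass outside $S$. The *incidence graph* of a set of hyperedges is the bipartite graph that joins each of them to its vertices. We call the set connected, or a tree, if this graph is.

**Lemma 5.1.** *With high probability:*

*(i) some vertex has $\deg(v)\le\alpha\ell$;*

*(ii) every low vertex lies in at least $\rho\ell$ mixed hyperedges;*

*(iii) every connected set of at most four hyperedges of $H$ that covers a low vertex is a tree and covers no other low vertex.*

*Proof of Theorem 2.2.* Assume (G1), (G2) and the conclusions of Lemma 5.1. Suppose $u$ is a unit eigenvector for $\lambda_2$ with $\operatorname{sgn}(u)=\sigma$. There is a mixed hyperedge, so $\lambda_2=\sum_{i<j}A_{ij}(u_i-u_j)^2>0$, and therefore $u\perp\mathbf 1$.

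*The mass is on $S$.* Let $v$ be as in (i). Testing $L$ on the indicator vector of $v$ minus $\mathbf 1/n$ gives Fiedler's bound [Fie73]:

$$\lambda_2\le\tfrac n{n-1}d_v\le(1+o(1))(m-1)\alpha\ell.$$

Thus $\mu-\lambda_2=\Omega(\ell)$, and $d_j-\lambda_2=\Omega(\ell)$ uniformly over $j\notin S$. By (1),

$$(\lambda_2-\mu)\langle u,\sigma\rangle=\langle u,(L-\mu)\sigma\rangle=o(\ell\sqrt n).$$

So $\langle u,\sigma\rangle=o(\sqrt n)$, and

$$\|(D-\lambda_2)u\|=\|Au\|\le\|W\|+p\sqrt n\,|\langle u,\sigma\rangle|=o(\ell).$$

It follows that

$$\sum_{j\notin S}u_j^2=o(1).\tag{7}$$

*Correct signs spread the mass.* For each $v\in S$ and each mixed hyperedge $e\ni v$, choose $j\in e$ with $\sigma_j=-\sigma_v$, and let

$$U(v,e)=\{w:A_{jw}>0,\ \sigma_w=\sigma_j\}.$$

By (iii), neither $j$ nor any vertex of $U(v,e)$ is low.

These sets are pairwise disjoint. Indeed, let $w\in U(v,e)\cap U(v',e')$, let $j,j'$ be the chosen vertices, and take hyperedges $f\supseteq\{j,w\}$ and $f'\supseteq\{j',w\}$. By (iii), the set $\{e,f,f',e'\}$ is a tree and $v=v'$. In this tree the walk $e,j,f,w,f',j',e'$ joins two neighbors of $v$ without visiting $v$. Hence $e=e'$.

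Multiplying the eigenvalue equation at $j$ by $\sigma_j$ gives

$$0\le(d_j-\lambda_2)|u_j|=\sum_w\sigma_j\sigma_wA_{jw}|u_w|\le\sum_{w\in U(v,e)}A_{jw}|u_w|-|u_v|.$$

By Cauchy–Schwarz and (G1), $u_v^2\le2K\ell\sum_{w\in U(v,e)}u_w^2$. Summing over all pairs $(v,e)$ and using (ii), we obtain

$$\rho\ell\sum_{v\in S}u_v^2\le2K\ell\sum_{w\notin S}u_w^2.$$

Since $\|u\|=1$, this contradicts (7). □

*Proof of Lemma 5.1.* (i) Let $E_v$ be the event $\deg(v)\le\alpha\ell$. Its probability $\pi$ does not depend on $v$. By Le Cam's inequality [LeC60], a sum of independent Bernoulli variables with parameters $p_e$ is within total variation distance $\sum p_e^2$ of the Poisson variable with the same mean. For $\deg(v)$ this distance is $O(\ell^2/n)$, and the mean is $(\gamma+o(1))\ell$. By Stirling's formula, that Poisson variable equals $\lfloor\alpha\ell\rfloor$ with probability $n^{-h(\alpha)+o(1)}$. Since $h(\alpha)<1$, we get $n\pi\to\infty$.

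For $v\ne w$, let $E_{vw}$ be the event that at most $\alpha\ell$ hyperedges contain $v$ but not $w$. The events $E_{vw}$, $E_{wv}$ and $\{A_{vw}=0\}$ are independent. Therefore $\pi\ge(1-p)\mathbb P(E_{vw})$, and

$$\mathbb P(E_v\cap E_w)\le\mathbb P(E_{vw})\,\mathbb P(E_{wv})\le(1+o(1))\pi^2.$$

By Chebyshev's inequality, some $E_v$ occurs w.h.p.

(ii) Use (3) at $v$ with $c_e=\log(\gamma/\beta)+1_{\{e\text{ mixed}\}}$. For these weights,

$$\sum_{e\ni v}p_e(1-\mathrm e^{-c_e})=(\gamma-\beta+\kappa\beta+o(1))\ell.$$

If $v$ violates (ii), its hyperedges have total weight at most $(\beta\log(\gamma/\beta)+\rho)\ell$. This has probability at most $n^{-h(\beta)-\kappa\beta+\rho+o(1)}$, which is $o(1/n)$ because $h(\beta)>1-\rho$ and $\kappa\beta>2\rho$.

(iii) A connected set $F$ of $r\le4$ hyperedges covers $k\le(m-1)r+1$ vertices, with equality exactly when it is a tree. For given $r$ and $k$, the expected number of such sets in $H$ is at most $n^{k-(m-1)r+o(1)}$. This is at most $n^{1+o(1)}$ for trees and $n^{o(1)}$ otherwise.

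Fix $F$. For each covered vertex $v$, count the hyperedges of $H$ that contain $v$ and no other covered vertex. These counts are independent of each other and of the event $F\subseteq H$, and each is at most the corresponding degree. Each also obeys (4), because the omitted $m$-sets have total probability at most $4mp=o(1)$. So the expected number of sets violating (iii) is at most

$$n^{-h(\beta)+o(1)}+n^{1-2h(\beta)+o(1)}=o(1).\qquad\square$$

### 5.2 Comparison of the Two Thresholds

*Proof of Proposition 2.3.* For $m=2$ we have $I=(\sqrt a-\sqrt b)^2/2$. With $x=\sqrt{a/b}>1$,

$$\frac{J-I}b=x-1-\log\frac{1+x^2}2.$$

The right side vanishes at $x=1$ and has derivative $(x-1)^2/(1+x^2)\ge0$. So $J\ge I$.

For $m\ge3$, take $c=\sqrt{3/2}$ and $a=b+2^{m-1}c\sqrt b$, so that $\gamma=b+c\sqrt b$. Then

$$J=c\sqrt b-b\log\big(1+c/\sqrt b\big)\le c^2/2=3/4.$$

By the binomial theorem, the expression maximized in (2) equals

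$$(\gamma-b)\big(1-\mathrm e^{-(m-1)t}\big)-b\big(\cosh^{m-1}t-1\big).$$

At $t=c/\sqrt b$ it tends to $(m-1)c^2/2\ge3/2$ as $b\to\infty$. Hence $I>1$ for large $b$. □

## 6 Conclusion

Above the min-bisection threshold, the second eigenvector of the combinatorial Laplacian recovers the communities when $J>1$ and fails to do so when $J<1$. The positive result needs one deterministic lemma about good hypergraphs, one comparison between two of them, and Chernoff bounds. For graphs it gives the theorem of [Li24] with no added hypothesis. For every $m\ge3$, the combinatorial Laplacian falls short of the threshold that the adjacency matrix and the normalized Laplacian attain. We have not treated the boundary case $J=1$.
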